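# Graphical rules for sharp bounds on general-population and selected-sample effects of a binary treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Mathur and Shpitser gave graphical conditions under which a selected-sample contrast equals the general-population average treatment effect (ATE), the selected-sample ATE, or the net treatment difference. We give the best possible bounds on all 3 estimands, whether or not those conditions hold. The treatment is binary, the outcome is bounded, and the data are their joint distribution among selected individuals in one covariate stratum. We assume a structural equation model with independent errors in which neither treatment nor outcome affects the covariates and the outcome does not affect the treatment. The graph is otherwise arbitrary, and the unmeasured variables and the selection fraction are unrestricted. Seven graphical conditions, together with ancestry, assign each estimand either the null value or one of 11 explicit bounds. The bounds are sharp on the difference, ratio, and odds ratio scales. In some graphs where treatment affects selection only through the outcome, we require an outcome that is continuous, or binary with no empty cells. It follows that, apart from estimands that the graph forces to be null, the Mathur–Shpitser conditions are necessary for identification by any function of these data.

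**Key words:** causal inference; net treatment difference; partial identification; selection bias; single-world intervention graphs.

## Introduction

A comparison of treated and untreated members of a selected sample may be aimed at several targets. Mathur and Shpitser [1] distinguished 3 of them: the ATE in the general population, the ATE among those actually selected, and the net treatment difference, which lets treatment change who is selected. Their main results (Propositions 1–4) use 2 separation conditions to guarantee that the observed contrast equals a given target. When the conditions fail, those results leave open whether the data say much, little, or nothing about it.

Much related work concerns point identification. There are complete criteria for covariate adjustment [2, 3] and algorithms for effects in selected populations [4–6]. Qiu et al [7] characterize identification under restrictions on the class of distributions.

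Bounds are available for particular structures. They include the natural bounds under confounding [8, 9], bounds for case-control studies with unknown prevalence [10, 11], and bounds for several diagrams that combine confounding with outcome-dependent sampling [12, 13]. Smith and VanderWeele [14] bound selection bias in terms of sensitivity parameters. General-purpose methods take one graph at a time, either symbolically when the problem is linear [15] or numerically when the observed variables are discrete [16].

In this paper we treat all graphs at once, under the assumptions of the next section. We show that only finitely many different answers occur, give each one explicitly, and provide rules for finding the one that applies. The results of [1] for a binary treatment appear as the cases in which the bounds collapse to the observed contrast. A few of the other formulas are known for individual graphs, and we identify them below. Our contributions are the remaining formulas, the classification, and the proof that each bound is sharp in every graph to which the rules assign it.

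## Setting and notation

Let $A\in\{0,1\}$ be the treatment and $R\in\{0,1\}$ the selection indicator. The outcome $Y$ takes values in a fixed subset of $[0,1]$ that contains 0 and 1. Let $Z$ be a possibly empty set of covariates, each with at least 2 possible values. All other variables in the directed acyclic graph $G$ are *hidden* and may have any state space. One variable *affects* another if there is a directed path from the first to the second.

As in [1], $A$ does not affect $Z$. We also assume that $Y$ affects neither $A$ nor $Z$, which is automatic if $A$ affects $Y$. Selection may occupy any position in the graph and may have effects of its own.

A *model* is a nonparametric structural equation model with independent errors on $G$. Its equations may be deterministic and need not use every parent. We fix a stratum $z$ and require $P(A=a,R=1,Z=z)>0$ for both values of $a$.

The data are the distribution $q$ of $(A,Y)$ given $R=1$ and $Z=z$. We assume that some model produces $q$. Write $\pi_a=q(A=a)$ and $q_{ay}=q(A=a,Y=y)$. Let $Q_a$ be the distribution of $Y$ given $A=a$ under $q$, and assume that its mean $\nu_a$ lies in $(0,1)$. The observed contrast is $\Delta_R=\nu_1-\nu_0$.

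We call the outcome *binary* if its only possible values are 0 and 1 and all 4 cells $q_{ay}$ are positive. We call it *continuous* if $q(Y\in\{0,1\})=0$, which is the only consequence of continuity that we use. No smoothness is assumed for unobserved outcomes.

### Estimands of interest

Each estimand is the difference $\mu_1-\mu_0$ of a pair of means:

- for the net treatment difference $\delta_{R(a)}$, $\ \mu_a=E[Y(a)\mid R(a)=1,Z=z]$;
- for the selected-sample ATE $\delta_R$, $\ \mu_a=E[Y(a)\mid R=1,Z=z]$;
- for the general-population ATE $\delta$, $\ \mu_a=E[Y(a)\mid Z=z]$.

### Bounds on several scales

A pair $(\mu_1,\mu_0)$ is *attainable* for an estimand if it arises in a model that produces $q$. A point $(x_1,x_0)$ *dominates* the pair if $x_1\ge\mu_1$ and $x_0\le\mu_0$. A set of points is a *frontier* for the estimand if it has 2 properties:

- **Validity.** Every attainable pair is dominated by a point of the set.
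- **Sharpness.** Every point of the set is a limit of attainable pairs.

Consider any contrast that is nondecreasing in $\mu_1$, nonincreasing in $\mu_0$, and continuous at the points of the frontier, with infinite values allowed. Its supremum over models that produce $q$ equals its supremum over the frontier. This covers the difference, the ratio, and the odds ratio. Lower bounds follow by exchanging the treatment labels.

## Selection bias and graphical models

Let $G(a)$ be the single-world intervention template [17]. Separation among its random nodes is d-separation in $G$ after deleting the arrows out of $A$. We use the following conditions, of which the first 2 are those of [1].

- **C1.** $Y(a)$ and $A$ are separated by $\{R(a),Z\}$ in $G(a)$.
- **C2.** $Y(a)$ and $R(a)$ are separated by $Z$ in $G(a)$.
- **C3.** $R(a)$ and $A$ are separated by $Z$ in $G(a)$.
- **C4.** $R$ and $A$ are separated by $\{Y,Z\}$ in $G$.
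- **C5.** $Y$ and $A$ are separated by $\{R,Z\}$ in $G$ after deleting the arrows into $A$.
- **C6.** Every directed path from $A$ to $Y$ passes through $R$.
- **C7.** Every directed path from $A$ to $R$ passes through $Y$.

C3 says that the effect of treatment on selection is unconfounded. C4 is the familiar condition under which outcome-dependent selection preserves the odds ratio [18, 19].

## Graphical rules for bounding $\delta_{R(a)}$, $\delta_R$, and $\delta$

**Theorem 1.** Under the assumptions in "Setting and notation," go down the rows of Table 1 for an estimand and stop at the first condition that holds. If the entry is Null, then $\mu_1=\mu_0$ in every model. Otherwise the entry, as defined in Table 2, is a frontier for that estimand. Rows marked † apply to a binary outcome and are skipped for a continuous outcome. If no such row is reached, the outcome may be of any type.

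**Table 1.** The rules.

| Estimand | Row | Condition | Result |
|---|---|---|---|
| $\delta_{R(a)}$ | 1 | C5 | Null |
| | 2 | C1 | Point |
| | 3 | $A$ does not affect $R$ | Natural |
| | 4 | C3 | Widened |
| | 5† | C4 | Out1 |
| | 6 | otherwise | Vacuous |
| $\delta_R$ | 7 | $A$ does not affect $Y$ | Null |
| | 8 | C1, and either C2 or $A$ does not affect $R$ | Point |
| | 9† | C1 and C4 | Out2 |
| | 10† | C1 and C7 | Out3 |
| | 11 | C1 and C5 | Med1 |
| | 12 | otherwise | Natural |
| $\delta$ | 13 | $A$ does not affect $Y$ | Null |
| | 14 | C2 | as for $\delta_{R(a)}$ |
| | 15† | C1 and C4 | Out4 |
| | 16† | C4 | Out5 |
| | 17 | C5, and either C1 or C3 | Med2 |
| | 18 | C1 and C6 | Widened |
| | 19 | otherwise | Vacuous |

A row marked † is reached only if $A$ affects $R$ and does so entirely through $Y$. The Med rows are reached only if $A$ affects $Y$ and does so entirely through $R$.

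To define the frontiers, put
$$b(p)=\big(p\nu_1+1-p,\ (1-p)\nu_0\big).$$
For a binary outcome, put $u=q(A=1\mid Y=1)$, $v=q(A=1\mid Y=0)$, $d=q_{11}+q_{00}$, and $\mathrm{OR}=q_{11}q_{00}/(q_{10}q_{01})$. In the Out formulas, $\theta$ ranges over $(0,1)$ and represents the unknown outcome prevalence, with
$$p=\theta u+(1-\theta)v,\quad m_1=\frac{\theta u}{p},\quad m_0=\frac{\theta(1-u)}{1-p},\quad r_1=\frac{q(Y=1)}{\theta},\quad r_0=\frac{q(Y=0)}{1-\theta}.\tag{1}$$

**Table 2.** The frontiers. Where the last column is blank, the bound is the supremum of $\mu_1-\mu_0$ over the displayed family.

| Name | Points $(\mu_1,\mu_0)$ | Upper bound on $\mu_1-\mu_0$ |
|---|---|---|
| Point | $(\nu_1,\nu_0)$ | $\Delta_R$ |
| Natural | $b(\pi_1)$ | $\pi_1\nu_1+\pi_0(1-\nu_0)$ |
| Widened | $b(p)$ for $0\le p\le1$ | $\max(\nu_1,1-\nu_0)$ |
| Vacuous | $(1,0)$ | 1 |
| Out1 | $\left(1-\frac{q_{10}}{\pi_1+(1-p)r_1},\ \frac{q_{01}}{\pi_0+pr_0}\right)$ | |
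| Out2 | $(d+(1-p)w,\ 1-d+pw)$, where $w=jr_1-(1-m_1-m_0+j)r_0$ and $\max(0,m_1+m_0-1)\le j\le\min(m_1,m_0)$ | |
| Out3 | $(1-q_{10},\,1-d)$ and $(d,\,q_{01})$ | $d-\min(q_{10},q_{01})$ |
| Out4 | $(m_1,m_0)$ | $\max\left(0,\frac{\sqrt{\mathrm{OR}}-1}{\sqrt{\mathrm{OR}}+1}\right)$ |
| Out5 | $(pm_1+1-p,\ (1-p)m_0)$ | $\max(u,1-v)$ |
| Med1 | $(\pi_1\nu+\pi_0,\ \nu)$ and $(\nu,\ \pi_0\nu)$, where the graph forces $\nu_1=\nu_0=\nu$ | $\max(\pi_0(1-\nu),\pi_1\nu)$ |
| Med2 | $(s_1h+(1-s_1)k,\ s_0h+(1-s_0)k)$ for $s_0,s_1\in(0,1]$ and $k\in[0,1]$, where $h=\frac{\pi_1\nu_1s_0+\pi_0\nu_0s_1}{\pi_1s_0+\pi_0s_1}$ | |

The Point entries and row 14 are the results of [1]. Natural is the bound of Robins [8] and Manski [9], and Out4 is the case-control bound of [10, 11]. Out5 combines the natural bound with an unknown prevalence, as in the case-control literature [12, 13]. We claim no novelty for these formulas.

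**Corollary 1.** For binary or continuous outcomes, an estimand is determined by $q$ in all models if and only if Table 1 returns Null or Point. In particular, when $A$ affects $Y$:

- $\delta$ is determined if and only if C1 and C2 hold;
- $\delta_R$ is determined if and only if the condition of row 8 holds.

When C5 fails, $\delta_{R(a)}$ is determined if and only if C1 holds.

**Corollary 2.** Let the outcome be binary and let $A$ affect $Y$. If C1 holds together with C2 or C4, then $\delta$ has the same sign as $\Delta_R$ in every model. In all other graphs, every $q$ is compatible with both a positive and a negative $\delta$.

Proofs are in Appendices S1–S3.

## Examples

Take $Z$ empty and $(q_{11},q_{10},q_{01},q_{00})=(0.35,0.15,0.05,0.45)$, so that $\Delta_R=0.60$. Table 3 gives the sharp bounds for 6 graphs. Each graph contains $A\to Y$, and $V$ and $W$ are hidden.

**Table 3.** Sharp bounds on the difference scale, to 2 decimal places.

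| Other arrows | $\delta_{R(a)}$ | $\delta_R$ | $\delta$ |
|---|---|---|---|
| $Y\to R$ | 0.60 | 0.30 to 0.63 | 0 to 0.64 |
| $Y\to R$, $\ Y\leftarrow V\to R$ | 0.60 | 0.15 to 0.75 | −1 to 1 |
| $A\to R\leftarrow Y$ | 0.60 | −0.20 to 0.80 | −1 to 1 |
| $A\leftarrow V\to R\leftarrow W\to Y$ | −0.20 to 0.80 | −0.20 to 0.80 | −1 to 1 |
| $A\to R\leftarrow V\to Y$ | 0.60 | −0.20 to 0.80 | −1 to 1 |
| $A\to R$, $\ A\leftarrow V\to Y$ | −0.30 to 0.90 | −0.20 to 0.80 | −0.30 to 0.90 |

### Graphs that C1 and C2 do not distinguish

In each of the first 3 graphs, C1 holds, C2 fails, and $A$ affects $R$. The rules of [1] therefore treat them alike. Yet these data establish the sign of both ATEs in the first graph, of $\delta_R$ alone in the second, and of neither in the third.

### Outcome-dependent response in a trial

The second graph could describe a randomized trial in which returning a questionnaire depends on recovery and on unmeasured frailty. People whose outcome would be the same under either treatment cannot be selected differently in the 2 arms. They therefore cannot account for a strong observed association, and here $\delta_R$ must be at least 0.15. The same data do not narrow the range of $\delta$.

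## Additional results: joint interventions and several strata

Mathur and Shpitser also considered $\delta_r$, the contrast of $E[Y(a,r=1)\mid Z=z]$ between the 2 treatments.

**Corollary 3.** If $R$ does not affect $Z$, the attainable pairs for $\delta_r$ in $G$ are those for $\delta$ in the graph obtained by deleting the arrows out of $R$. Theorem 1, applied to that graph, therefore gives sharp bounds on $\delta_r$.

Other strata can be informative in some graphs, for example when a covariate is an instrument. In the following setting they add nothing.

**Corollary 4.** Suppose that $Z$ takes finitely many values and $R$ has no children. Suppose also that each covariate is a parent of $A$, $R$, and $Y$ and has no hidden parent. If Theorem 1 applies in every stratum with the same outcome type, its bounds remain sharp when the whole distribution of $(A,Y,Z)$ given $R=1$ is known. For each estimand they can be approached in all strata simultaneously.

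## Discussion

When a graph shows that a selected-sample analysis may be biased, Table 1 says how much can still be concluded from the same data. A Vacuous entry shows that no better method of analysis will narrow the range, so further data or assumptions are needed.

The results have limits. They do not cover treatments with more than 2 levels. In the rows marked †, they do not cover outcomes that are neither binary nor continuous. Sharpness refers to the information in $q$, except in Corollary 4. The bounds may narrow if the selection fraction is known, if more variables are measured, or if hidden variables are known to have few levels. Several extremal models select only a small fraction of the population, so sensitivity analysis [14] remains useful when such selection is implausible.

## Appendix S1. Reduction to 3 variables

Let $G^*$ be the latent projection of $G$ onto $\{A,R,Y\}\cup Z$. For a nonhidden variable $V$, let $T_V$ consist of $V$ and the hidden variables that reach $V$ by a directed path with hidden interior. Then $G^*$ has:

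- an arrow $U\to V$ if $G$ has a directed path from $U$ to $V$ with hidden interior;
- an edge $U\leftrightarrow V$ if $T_U$ and $T_V$ intersect.

We use the standard fact that d-separation among nonhidden variables in $G$ is equivalent to m-separation in $G^*$ [20, 21]. Deleting arrows out of $A$ commutes with projection. Deleting arrows into $A$ removes exactly the edges of $G^*$ that have an arrowhead at $A$.

In this appendix, suppose that $A$ affects $R$. Then none of $A,R,Y$ affects $Z$. The *reduced graph* has vertices $A,R,Y$ and the arrows of $G^*$ among them. It has $U\leftrightarrow V$ whenever $G^*$ has a bidirected path from $U$ to $V$ whose interior, possibly empty, lies in $Z$.

Substitute out the hidden variables and set all covariate inputs to $z$. This writes $R$ and $Y$ as random functions $\rho$ and $\varphi$ of their parents in the reduced graph. The objects $A$, $\rho$, and $\varphi$ depend only on the errors in $T_A$, $T_R$, and $T_Y$, respectively. On the event $Z=z$, they determine the factual and potential values of $A,R,Y$.

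The next lemma draws on 2 known ideas: unrestricted hidden variables can relay their inputs [20], and conditioning can be represented by bidirected edges [22].

**Lemma 1.**

(a) C1–C7 can be checked in the reduced graph, with $Z$ omitted.

(b) Suppose that one of $A,R,Y$ has no bidirected edge in the reduced graph to a given set of the others. Then, given $Z=z$, its object is independent of their objects jointly.

(c) Take any structural model for $A,R,Y$ in which each variable reads its parents in the reduced graph, a private error, and one finite-valued source for each bidirected edge at that variable. Let all errors and sources be independent. Then some model on $G$ has, given $Z=z$, the same joint distribution of factual and potential values.

*Proof.* (a) A covariate on an open path in $G^*$ must be a collider. No arrow leads from $A$, $R$, or $Y$ into $Z$, so each stretch of the path through covariates is bidirected and becomes an edge of the reduced graph. If the third variable is a collider on the path, it is open exactly when it is conditioned on, because it is not an ancestor of $Z$.

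Conversely, expand the edges of an open reduced path. If no covariate repeats, the result is an open path in $G^*$. If one repeats, the endpoints are joined by a bidirected path through $Z$, which is open. The same argument applies after the deletions at $A$. Finally, directed paths from $A$ contain no covariates, which handles C6 and C7.

(b) The event $Z=z$ is an intersection of events, one for each covariate $Z_i$, stating that its equation returns $z_i$ when its covariate inputs are set to $z$. The $i$th event depends only on the errors in $T_{Z_i}$.

Merge overlapping sets $T_{Z_i}$ into blocks, and let every remaining error be a block by itself. The conditioning event factors over blocks, so the blocks stay independent given $Z=z$. If 2 of $T_A,T_R,T_Y$ meet a common block, the corresponding variables have a bidirected edge in the reduced graph. This proves (b).

(c) Let each hidden variable equal the list of its parents' values and its own error. Each nonhidden $V$ can then read its parents in $G^*$ and all errors in $T_V$.

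For each bidirected edge of the reduced graph, choose a corresponding path in $G^*$. For each edge of that path, place an independent random variable in a hidden error that both ends can read. Give the first variable the required source distribution, and make the others uniform on the same finite set.

Let $Z_i=z_i$ exactly when, on every chosen path through $Z_i$, the 2 adjacent variables agree. Given $Z=z$, all variables on a path are equal. Their common value has the required distribution, and different paths are independent. Now use the given equations for $A,R,Y$. ∎

Since $A$ affects $R$, the reduced graph contains $A\to R$ or $A\to Y\to R$. Listing its paths gives Table S1.

**Table S1.** The conditions in the reduced graph.

| Condition | Holds exactly when |
|---|---|
| C1 | there is no $A\leftrightarrow Y$, no $A\leftrightarrow R\leftrightarrow Y$, and no $A\leftrightarrow R\leftarrow Y$ |
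| C2 | no edge joins $R$ and $Y$ |
| C3 | there is no $A\leftrightarrow R$ and no $A\leftrightarrow Y\to R$ |
| C4 | there is no $A\to R$, no $A\leftrightarrow R$, and no $R\leftrightarrow Y$ |
| C5 | there is no $A\to Y$, no $Y\to R$, and no $R\leftrightarrow Y$ |
| C6 | there is no $A\to Y$ |
| C7 | there is no $A\to R$ |

## Appendix S2. Extremal models

Each model below is of the form allowed in Lemma 1(c), uses only the listed edges of the reduced graph, and produces $q$ exactly. Limits are as $\varepsilon\downarrow0$ unless stated otherwise.

Here $A$ is the natural value of treatment and $a$ is the value passed along arrows out of $A$. In the factual world, $a=A$. A variable can read $a$ through an arrow from $A$. It can read $A$ through a bidirected edge if we set $A$ equal to that edge's source.

An individual has *type* $c\in\{0,1\}$ if $Y(c)$ is drawn from $Q_c$ and $Y(1-c)=1-c$. A group with a fraction $p$ of type 1 and the rest of type 0 has the pair of means $b(p)$.

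**K1** ($A\to Y$, $A\leftrightarrow Y$). Let $A\sim\pi$, give each individual type $A$, and select everyone. The pair for $\delta_R$ is $b(\pi_1)$.

Suppose also that $Y\to R$ and the outcome is continuous. Instead, select with probability 1 when $Y\in\{0,1\}$ and with probability $\varepsilon$ otherwise. Factual selection is then at random. Under treatment $a$, everyone with $A\ne a$ is selected and has $Y(a)=a$. The pair for $\delta_{R(a)}$ tends to $(1,0)$.

**K2** ($A\to R$). Let $B$ be a binary variable independent of $A$, with $P(A=c)P(B=c)\propto\pi_c$. Either distribution can be chosen freely, with both values having positive probability, and this determines the other. The variable $B$ is private to $R$ unless $Y$ reads it through $R\leftrightarrow Y$. Put $R(a)=\mathbf 1\{a=B\}$, so that the selected individuals are those with $A=B$. Each of the following rules gives them $Y\sim Q_A$.

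1. Suppose $Y$ can read 2 of $a$, $R(a)$, and $B$. Any 2 determine the third, so we can assign type $B$. The pair for $\delta_R$ is $b(\pi_1)$, and the pair for $\delta$ is $b(P(B=1))$. If $Y$ reads $R(a)$ and $A$ instead, use $A$ in place of $B$. This changes nothing for selected individuals, so the pair for $\delta_R$ is again $b(\pi_1)$.
2. Suppose $Y$ can read $A$ and one of $a$ and $B$, which we call $i$. Draw $Y$ from $Q_i$ if $i=A$, and put $Y=i$ otherwise. When $R(a)=1$ we have $i=a$, so the pair for $\delta_{R(a)}$ is $b(P(A=1))$.
3. Suppose $Y$ can read $A$, $B$, and $R(a)$. Draw $Y$ from $Q_B$ if $A=B$, and put $Y(a)=R(a)$ otherwise. Letting $P(B=1)\to1$ forces $P(A=0)\to1$. The pair for $\delta$ tends to $(1,0)$.

**K3** ($A\to Y$, and $R\to Y$ or $R\leftrightarrow Y$). Let $A\sim\pi$. Let $R$ be an independent coin with success probability $\varepsilon$, which $Y$ reads. Draw $Y(a)$ from $Q_a$ if $R=1$, and put $Y(a)=a$ otherwise. The pair for $\delta$ tends to $(1,0)$.

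**K4** ($A\to Y\to R$, and $A\to R$ or $A\leftrightarrow R$). Let $A$ be a fair coin. Independently, assign type $c$ with probability $\varepsilon\pi_c$, and otherwise put $Y(a)=a$ for both $a$. Thus $Y(a)$ is drawn from $Q_a$ with probability $\varepsilon\pi_a$ and otherwise equals $a$.

Let $i$ be the treatment value that $R$ reads, either $a$ or $A$. Select with probability 1 if $Y\ne i$. If $Y=i$, select with probability
$$\frac{\varepsilon q_{ii}}{1-\varepsilon\pi_i+\varepsilon q_{ii}}.$$
The factual selected mass is $\varepsilon q/2$. There are 3 conclusions.

- The pair for $\delta$ tends to $(1,0)$.
- The pair for $\delta_R$ tends to $b(\pi_1)$. Factual selection depends only on $(A,Y)$ and a private coin. Given $Y(a)=y$, we have $Y(1-a)=1-a$ with probability 1 if $y\ne a$, and with probability at least $1-\varepsilon$ if $y=a$.
- If $i=A$, the pair for $\delta_{R(a)}$ tends to $(1,0)$, because $P(R(a)=1)\ge(1-\varepsilon)/2$ and $P(Y(a)\ne a)\le\varepsilon$.

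For a continuous outcome, factual selection equals $\mathbf 1\{Y\notin\{0,1\}\}$ almost surely. The first 2 conclusions then need only $A\to Y\to R$.

**K5** ($A\to R$, $A\leftrightarrow R$, $R\leftrightarrow Y$). Let $R$ and $Y$ share a source $U$ with values $0,1,0',1'$, all of positive probability. Put $Y=c$ if $U=c$, and draw $Y$ from $Q_c$ if $U=c'$.

For $a\ne A$, put $R(a)=\mathbf 1\{U=a\}$. For $a=A$, select only if $U=a'$, and then with probability $\varepsilon\pi_a/[P(A=a)P(U=a')]$. The factual selected mass is $\varepsilon q$, and the pair for $\delta_{R(a)}$ tends to $(1,0)$.

The arrow $Y\to R$ can replace $R\leftrightarrow Y$: make $U$ private to $Y$, and let $R$ redraw it from its conditional distribution given $Y$.

If the 3 listed edges and $R\to Y$ are present, put $Y(a)=R(a)$ when $U=1$. Let $P(U=1)\to1$ and $P(A=0)\to1$, with $\varepsilon$ small enough to keep the selection probabilities at most 1. The pair for $\delta$ tends to $(1,0)$.

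**K6** ($A\to R$, $A\leftrightarrow R$, $A\leftrightarrow Y$). Let $A$ and $R$ share a binary source $B$. Let $A$ and $Y$ share a source $U\in\{0,1,*\}$, with $P(U=c)=\varepsilon\pi_c/P(B=c)$ for $c=0,1$.

Put $A=B$ if $U=B$, and $A=1-B$ otherwise. Put $R(a)=\mathbf 1\{a=B\}$, and draw $Y$ from $Q_U$ when $U\ne*$. Factual selection occurs exactly when $U=B$, so the selected mass is $\varepsilon q$. There are 2 options for $U=*$.

- With $A\to Y$, put $Y(a)=a$. The pair for $\delta_{R(a)}$ tends to $(1,0)$.
- With $R\to Y$, put $Y(a)=R(a)$. The pair for $\delta$ tends to $(1,0)$ on letting $\varepsilon\to0$ and then $P(B=1)\to1$.

**K7** ($A\to R$, $A\leftrightarrow Y$, $Y\to R$). Give $(A,Y)$ the distribution $f$ that consists of $\varepsilon q$ plus mass $(1-\varepsilon)/2$ on each of the cells $(0,1)$ and $(1,0)$. Treatment has no effect on $Y$.

If $(a,Y)$ is one of these 2 cells, select with probability $\varepsilon q_{aY}/f_{aY}$. Otherwise select with probability 1. The factual selected mass is $\varepsilon q$. Under treatment $a$, everyone with $Y=a$ is selected, and the remaining selected mass is $O(\varepsilon)$. The pair for $\delta_{R(a)}$ tends to $(1,0)$.

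**K8** ($A\to Y\to R$, $A\leftrightarrow Y$, $R\leftrightarrow Y$). Let $A\sim\pi$. Let $R$ and $Y$ share a source $U$ that equals $*$ with probability $\varepsilon$ and is otherwise a fair coin.

If $U=*$, put $R=1$ and draw $Y(a)$ from $Q_a$. If $U=c$, put $R=\mathbf 1\{Y=c\}$, with $Y(a)=c$ when $a=c\ne A$ and $Y(a)=1-c$ otherwise. Only those with $U=*$ are factually selected. Under treatment $a$ they are joined by those with $U=a\ne A$, all of whom have $Y(a)=a$. The pair for $\delta_{R(a)}$ tends to $(1,0)$.

## Appendix S3. Proofs of the main results

All probabilities are conditional on $Z=z$.

### Facts that hold in every graph

Rows 7 and 13 are immediate. Separation in $G(a)$ implies conditional independence [17]. As in [1], C1 and consistency therefore give $E[Y(a)\mid R(a)=1]=\nu_a$, and C2 gives $E[Y(a)]=E[Y(a)\mid R(a)=1]$. These prove rows 2 and 14.

Vacuous is always valid. Natural is always valid for $\delta_R$, because
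$$E[Y(a)\mid R=1]=\pi_a\nu_a+\pi_{1-a}E[Y(a)\mid A=1-a,R=1]$$
and the last expectation lies in $[0,1]$.

### Proof of Theorem 1 when $A$ does not affect $R$

Here $R(a)=R$, so $\delta_R$ and $\delta_{R(a)}$ have the same pair.

If $A$ does not affect $Y$, all 3 estimands are null. Table 1 agrees, because C5 holds: a path from $A$ to $Y$ that starts with an arrow out of $A$ has a first collider, which is not an ancestor of $R$ or $Z$.

Now let $A$ affect $Y$. Then C5 and C6 fail, $G^*$ contains $A\to Y$, and $Y$ has no children in $G^*$.

If C1 holds, rows 2 and 8 apply and are correct. If C1 fails, rows 3 and 12 apply. An open path in $G^*$ that violates C1 is bidirected, with interior in $Z\cup\{R\}$. Apply the construction of Lemma 1(c) to this path, treating $R$ as a covariate with value 1. Given $R=1$, this realizes the treatment and outcome of K1, so $b(\pi_1)$ is attained.

For $\delta$, it remains to consider failure of C2. Then $G^*$ has a path from $R$ to $Y$ that points into $Y$ and whose interior vertices are colliders in $Z$. Appending $Y\leftarrow A$ shows that C4 fails, so row 19 applies.

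Use the construction of Lemma 1(c) on this path, with the coin $R$ of K3 as the first variable. If the first edge points out of $R$, the next vertex reads $R$ directly. Otherwise $R$ equals the first source. In either case $Y$ can read $R$ given $Z=z$, and K3 proves sharpness.

### Proof of Theorem 1 when $A$ affects $R$

All edges now refer to the reduced graph. We use Table S1 for the conditions, Lemma 1(b) for independence, and Lemma 1(c) to transfer models to $G$.

**Row 1.** Here $R(a)=\rho(a)$, and $\rho$ is independent of $\varphi$. When $R(a)=1$, the outcome is a function of $\varphi$ that does not depend on $a$. Hence $\mu_1=\mu_0$.

**Row 4.** By C3, $P(A=1\mid R(a)=1)$ has the same value $p$ for both $a$. Those with $A=a$ and $R(a)=1$ have mean outcome $\nu_a$, so $b(p)$ dominates the pair.

Since C3 holds and C1 fails, $A\leftrightarrow Y$ is present and $Y\to R$ is absent. Hence $A\to R$ is present. Failure of C5 gives $A\to Y$ or $R\leftrightarrow Y$, so K2(2) proves sharpness.

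**Row 6.** C1, C3, and C5 fail. First suppose that $A\to R$ is present.

- If $A\leftrightarrow R$ is absent, failure of C3 gives $A\leftrightarrow Y\to R$. Use K7.
- If $A\leftrightarrow R$ is present with $R\leftrightarrow Y$ or $Y\to R$, use K5.
- If $A\leftrightarrow R$ is present with neither, failure of C1 and C5 gives $A\leftrightarrow Y$ and $A\to Y$. Use K6.

If $A\to R$ is absent, then $A\to Y\to R$ is present. With $A\leftrightarrow R$, use K4. Without it, failure of C3 gives $A\leftrightarrow Y$, and we use K8 if $R\leftrightarrow Y$ is present. In the remaining case C4 holds, so row 5 was skipped and the outcome is continuous. Use the second form of K1.

**Row 8.** C1 and C2 hold, so $Y$ has no bidirected edge and $R$ is not its parent. Thus $Y(a)=\varphi(a)$ is independent of $(A,\rho)$, which determines $R$. Hence $\mu_a=\nu_a$.

**Rows 5, 15, and 16.** Under C4 the arrows are $A\to Y\to R$, and $\rho$ is independent of $(A,\varphi)$. Put $\theta=P(Y=1)$ and $r_y=P(\rho(y)=1)/P(R=1)$. Then
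$$q_{ay}=P(A=a,Y=y)\,r_y.$$
It follows that $r_y$, $p=P(A=1)$, and $m_a=P(Y=1\mid A=a)$ are given by (1). Conversely, any $\theta\in(0,1)$ produces $q$ if we use these values and select with probability proportional to $r_Y$.

Under C1, $A$ is independent of $\varphi$, so $E[Y(a)]=m_a$. This proves row 15.

If C1 fails, $A\leftrightarrow Y$ is present. We can then choose $P(Y(a)=1\mid A=1-a)$ freely for each $a$ without changing $q$. Both $E[Y(a)]$ and
$$E[Y(a)\mid R(a)=1]=\frac{r_1P(Y(a)=1)}{r_1P(Y(a)=1)+r_0P(Y(a)=0)}$$
increase with this choice. Choosing 1 for $a=1$ and 0 for $a=0$ gives Out5 and Out1, respectively. This proves rows 16 and 5.

**Rows 9 and 10.** The arrows are $A\to Y\to R$, and C1 makes $A$ independent of $(\rho,\varphi)$. Let $p=P(A=1)$. Among selected individuals, let $t$ be the fraction with $Y(0)=Y(1)=1$ and $n$ the fraction with $Y(0)=Y(1)=0$.

In both groups selection is a function of $(\rho,\varphi)$, so a fraction $p$ of each is treated. Everyone else has $Y(1-A)=1-Y$. Counting gives
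$$\mu_1=d+(1-p)(t-n),\qquad \mu_0=1-d+p(t-n).\tag{2}$$

In row 9, $\rho$ is also independent of $\varphi$, and (1) applies. With $j=P(Y(0)=Y(1)=1)$, we get $t=jr_1$ and $n=(1-m_1-m_0+j)r_0$. The possible values of $j$ are exactly the Fréchet interval in Table 2, as in bounds on probabilities of causation [23]. Changing $j$ does not change $q$. Thus Out2 is the set of attainable pairs.

In row 10, note that $(1-p)t\le q_{01}$ and $pn\le q_{10}$. By (2), the pair is dominated by $(1-q_{10},1-d)$ if $t\ge n$, and by $(d,q_{01})$ if $t\le n$.

For sharpness, failure of C4 gives $R\leftrightarrow Y$. Let its source be $(Y(0),Y(1))$, uniform on the 4 possibilities. When $Y(0)\ne Y(1)$, $R$ can infer the treatment from $Y$, so it can select at different rates in the 2 arms. We can therefore realize any $p\in(0,1)$ and $t,n\ge0$ that satisfy
$$pt\le q_{11},\quad(1-p)t\le q_{01},\quad pn\le q_{10},\quad(1-p)n\le q_{00}.$$
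To do so, fill the rest of each cell with individuals who have $Y(0)\ne Y(1)$, and scale all selection rates by a small common factor. Taking $n=0$, $t=q_{01}/(1-p)$, and $p\to0$ gives the first point. Taking $t=0$, $n=q_{10}/p$, and $p\to1$ gives the second.

**Row 11.** The arrows are $A\to R\to Y$, and $\varphi$ is independent of $(A,\rho)$. Thus $Q_1=Q_0$ is the distribution of $\varphi(1)$, with mean $\nu$. Writing $k=E[\varphi(0)]$, we have
$$\mu_a=\nu+(k-\nu)P(R(a)=0\mid R=1),\qquad P(R(a)=0\mid R=1)\le\pi_{1-a}.$$
The first point of Med1 dominates the pair if $k\ge\nu$, and the second does if $k\le\nu$.

For sharpness, make $A,\rho,\varphi$ independent, with $s_a=P(R(a)=1)$ and $P(A=a)\propto\pi_a/s_a$. Taking $k=1$, $s_0=1$, and $s_1\to0$ gives the first point. Taking $k=0$, $s_1=1$, and $s_0\to0$ gives the second.

**Row 12.** If $A\to Y$ is absent, the arrows are $A\to R\to Y$. Failure of row 11 gives $A\leftrightarrow Y$ or $R\leftrightarrow Y$, and K2(1) applies.

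If $A\to Y$ and $A\leftrightarrow Y$ are both present, use K1. Suppose now that $A\to Y$ is present and $A\leftrightarrow Y$ is absent.

- If $A\to R$ is present, failure of row 8 gives an edge between $R$ and $Y$. Use K2(1) for $R\to Y$ or $R\leftrightarrow Y$, and K4 for $Y\to R$.
- If $A\to R$ is absent, then $Y\to R$ is present and C7 holds. Since row 10 was passed, either $A\leftrightarrow R$ is present or the outcome is continuous. Use K4.

**Row 17.** The arrows are $A\to R\to Y$, and $\rho$ is independent of $\varphi$. Hence $\mu_a=s_ah+(1-s_a)k$, where $s_a=P(R(a)=1)$, $h=E[\varphi(1)]$, and $k=E[\varphi(0)]$.

Under C3, $\rho$ is independent of $(A,\varphi)$. Then $P(A=a)\propto\pi_a/s_a$ and $\nu_a=E[\varphi(1)\mid A=a]$, which give the formula for $h$ in Table 2. Under C1, $\varphi$ is independent of $(A,\rho)$. Then $Q_1=Q_0$ and $h=\nu_1=\nu_0$, so the formula holds again.

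To attain any $s_0,s_1,k$, take $P(A=a)\propto\pi_a/s_a$ and an independent $\rho$. Draw $\varphi(1)$ from $Q_A$, and let $\varphi(0)$ be Bernoulli with mean $k$. This needs $A\leftrightarrow Y$ only if $Q_1\ne Q_0$, in which case C1 fails and that edge is present.

**Row 18.** The arrows are $A\to R\to Y$, and $R\leftrightarrow Y$ is the only bidirected edge. Validity follows from an argument like that for Pearl's instrumental inequality [24].

Individuals with $R(0)=R(1)=0$ have $Y(0)=Y(1)$. Let $n$ be their population fraction and $y$ their mean outcome, with $y=0$ if $n=0$. Put $s_a=P(R(a)=1)$. By C1,
$$1-\mu_1\ge s_1(1-\nu_1)+n(1-y),\qquad \mu_0\ge s_0\nu_0+ny.$$
Let $p=s_1+n(1-y)$, which is at most 1. Since $s_0+s_1+n\ge1$, we have $1-p\le s_0+ny$. Therefore $1-\mu_1\ge p(1-\nu_1)$ and $\mu_0\ge(1-p)\nu_0$, so $b(p)$ dominates the pair. K2(1) proves sharpness.

**Row 19.** Suppose that $A\to Y$ is present. Since C2 fails, some edge joins $R$ and $Y$. If $R\to Y$ or $R\leftrightarrow Y$ is present, use K3. Otherwise the only such edge is $Y\to R$. Since row 16 was passed, either an edge joins $A$ and $R$ or the outcome is continuous. Use K4.

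If $A\to Y$ is absent, the arrows are $A\to R\to Y$. Rows 17 and 18 cover every case with at most one bidirected edge, so at least 2 are present.

- For $A\leftrightarrow Y$ and $R\leftrightarrow Y$, use K2(3).
- For $A\leftrightarrow R$ and $R\leftrightarrow Y$, use K5.
- For $A\leftrightarrow R$ and $A\leftrightarrow Y$, use K6.

This exhausts Table 1. ∎

The last column of Table 2 follows by subtraction. For Out5, the difference is $\theta u+(1-\theta)(1-v)$. For Out4, the pairs trace the whole curve with odds ratio $\mathrm{OR}$. The difference tends to 0 at the ends of this curve and is extreme where $m_1+m_0=1$.

### Proofs of the corollaries

*Corollaries 1 and 2.* Natural, Widened, Vacuous, Out5, and Med1 give a strictly positive upper bound for every $q$. So does Out1, which contains $b(\pi_1)$ at $\theta=q(Y=1)$. So does Med2, on taking $s_1=1$, $k=0$, and $s_0\to0$. Exchanging treatment labels gives a strictly negative lower bound in each of these cases.

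For Out2, the derivative of $\mu_1-\mu_0$ in $j$ is $(1-2p)(r_1-r_0)$. This is nonzero when $p\ne1/2$ and $\theta\ne q(Y=1)$, and $j$ ranges over an interval of positive length. The same models are available in row 10. For Out4, the difference is nonconstant when $\mathrm{OR}\ne1$. This proves Corollary 1.

When $A$ affects $Y$, Table 1 returns Point or Out4 for $\delta$ exactly when C1 holds with C2 or C4. Both preserve the odds ratio and hence the sign. Row 14 cannot return Null, because C5 would force $R\to Y$ and contradict C2. All the other results allow both signs, which proves Corollary 2. ∎

*Corollary 3.* Given a model on $G$, replace the input $R$ by 1 in the equations of its children. This leaves $R$ and $Z$ unchanged, and leaves all factual values unchanged when $R=1$. It therefore preserves $q$, and it turns $Y(a,r=1)$ into $Y(a)$. Conversely, a model without arrows out of $R$ is a model on $G$ in which $Y(a,r=1)=Y(a)$. ∎

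*Corollary 4.* Null and Point require no argument. Otherwise, keep the equations for $Z$ from any model that produces the observed distribution. No edge of $G^*$ between a covariate and $A$, $R$, or $Y$ has an arrowhead at the covariate, so the constructions above need not alter those equations.

Provide independent sources for each stratum. Let $A,R,Y$ read $Z$ and follow that stratum's construction. Finally, retain selected individuals at random, with stratum-specific probabilities chosen to restore the observed distribution of $Z$ given $R=1$. Since $R$ has no children, this changes neither $q$ nor the estimands in any stratum. ∎
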